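# The Price of the Last Iterate: Sharp Score-Error Bounds for Infinite-Dimensional Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how an error in a learned score propagates through $\infty$-PMC-RED, a Langevin-type posterior sampler on a Hilbert space $H$ that is preconditioned by a power $C^\alpha$ of a covariance operator. Suppose that the score error has size $\epsilon$ in $H$ and that the output is drawn uniformly from the last $m$ of $N$ iterates. We prove a dimension-free Wasserstein-2 bound in which the score contributes $\epsilon\sqrt{1+\log(N/m)}$. The bound allows non-log-concave likelihoods and non-Gaussian priors. It holds for every diagonal preconditioner dominated by $C$, even when the dynamics has no spectral gap. For $\alpha>1$ the logarithm is sharp: an arbitrarily small, time-independent, Lipschitz error can drive the last iterate to infinity in probability along a subsequence, even from an exact posterior sample. Random stopping removes this instability.

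## 1 Introduction

In many inverse problems the unknown is a function, and the Bayesian solution is a probability measure on an infinite-dimensional Hilbert space $H$ [20]. Score-based diffusion models can be defined on such spaces [19], which makes it possible to learn a prior from data and insert its score into a Langevin sampler. The learned score is never exact, so one needs to know what its error does to the samples.

Baldassari, Siahkoohi, Garnier, Sølna and de Hoop [4] introduced a sampler of this kind, $\infty$-PMC-RED, extending the method of Sun et al. [21]. Their setting has two distinctive features. The score error is measured in the norm of $H$, which is the norm of the training loss. The dynamics is preconditioned by $C^\alpha$, where $C$ is the covariance of the training noise, and their stationarity corollary takes $\alpha\ge3$. They bound the time average of the weighted Fisher information

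$$\int\Big\|C^{\alpha/2}\nabla\log\frac{d\nu}{d\pi}\Big\|^2d\nu$$

between the law $\nu$ of the chain and the posterior $\pi$.

For $\alpha>2$, this criterion does not control distances in $H$. If $Ce_j=\lambda_je_j$, $\pi=\mathcal N(0,C)$ and $\nu=\mathcal N(e_j,C)$, it equals $\lambda_j^{\alpha-2}\to0$, whereas $W_2(\nu,\pi)=1$. The usual contraction arguments are unavailable too, because mode $j$ relaxes at the rate $\lambda_j^{\alpha-1}\to0$.

In this work, we ask: *if the score is accurate to $\epsilon$ in $H$, is the sample accurate to $O(\epsilon)$ in $H$?* The answer depends on how the chain is stopped. It is yes for a uniformly random stopping time. For a deterministic stopping time it is yes when $\alpha=1$ and no when $\alpha>1$. We determine the order of the loss.

**Related Work.** Later analyses of function-space Langevin samplers with learned scores treat linear inverse problems [5], and annealed dynamics for Gaussian mixtures over a finite horizon [6, 7]. For $\alpha=1$, Zimmer [23] proved a $W_1$ contraction for nonlinear drifts, the standard route to time-uniform perturbation bounds. That argument uses a contraction rate shared by all high modes, which is lost for $\alpha>1$. We know of no earlier time-uniform Wasserstein bound for nonlinear problems in this regime. The counterexamples of [10, 22] use score errors that are small on average under the data distribution but large where the chain travels. The errors in our lower bounds are small everywhere.

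Our proofs build on two lines of work. The linear estimate in Section 3 is an elementary instance of maximal regularity, which holds in $L^2$ in time [11] and typically fails in $L^\infty$ [2, 14]. The nonlinear estimate uses the decomposition of entropy into marginal and conditional parts [12, 17]. The closest argument is the hierarchical entropy method of Lacker and Zhou [16], and the idea of reading such a hierarchy as a Markov generator comes from [15]. In [16], the hierarchy runs toward larger sets of coordinates and is controlled by sparsity or weak interaction. Ours runs toward slower modes and is controlled by $\operatorname{Tr}C<\infty$, with no smallness condition. A logarithmic gap between last and averaged iterates is also known for nonsmooth stochastic gradient descent [13].

**Our Contribution.**

- We prove a dimension-free $W_2$ bound with score term $\epsilon\sqrt{1+\log(N/m)}$, whose constant can be chosen independently of the preconditioner (Theorem 1). For polynomial spectra and $\alpha\ge2$, we also obtain the optimal exponent for forgetting the initial state (Corollary 1).
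- We identify the worst-case growth of the last-iterate error for every diagonal preconditioner (Theorem 2).
- We attain the logarithm with a single time-independent Lipschitz error, for every posterior in our class (Theorem 3).

## 2 Background

### 2.1 The Bayesian Setting

Let $(e_j)$ be an orthonormal basis of $H$ and write $x^{(j)}=\langle x,e_j\rangle$. Let $Ce_j=\lambda_je_j$, with $1\ge\lambda_1\ge\lambda_2\ge\dots>0$ and $\operatorname{Tr}C<\infty$. The prior is proportional to $e^{-\Psi}\mathcal N(0,C)$, and $\Phi$ is the negative log-likelihood. Both $\Psi$ and $\Phi$ are differentiable. The posterior is

$$\pi(dx)\propto e^{-U(x)}\,\mathcal N(0,C)(dx),\qquad U=\Phi+\Psi .$$

In the convention of [4, 19], the score is $C$ times the formal gradient of the log-density. The score of the prior at noise level zero is therefore

$$S_0(x)=-x-C\nabla\Psi(x).$$

The Wasserstein distances $W_1$ and $W_2$ refer to the norm of $H$. For a random vector, $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$.

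### 2.2 Formulation of $\infty$-PMC-RED

Let $Ae_j=a_je_j$ with $0<a_j\le1$, and let $M=AC$ be the preconditioner. Given a score network $S_\theta$, a step size $\gamma\in(0,1)$ and a cylindrical Wiener process $W$, consider

$$X_{k+1}=X_k+\gamma A\big(S_\theta(\tau_k,X_k)-C\nabla\Phi(X_k)\big)+\sqrt{2M}\,(W_{(k+1)\gamma}-W_{k\gamma}).$$

The algorithm of [4] is the case $A=C^{\alpha-1}$ and $\tau_k=\tau$. We always take $\alpha\ge1$. The normalizations $\|C\|\le1$ and $\|A\|\le1$ amount to rescaling $x$ and $\gamma$.

Set $T=I-\gamma A$ and $\mathcal E_k=S_\theta(\tau_k,X_k)-S_0(X_k)$. The recursion becomes

$$X_{k+1}=TX_k-\gamma M\nabla U(X_k)+\gamma A\mathcal E_k+\sqrt{2M}\,(W_{(k+1)\gamma}-W_{k\gamma}).\tag{1}$$

We allow any adapted, square-integrable errors $\mathcal E_k$, and any square-integrable $X_0$ independent of $W$. Let $\nu_k$ be the law of $X_k$. An iterate drawn uniformly from the last $m$ of $N$ steps has law

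$$\nu_{N,m}=\frac1m\sum_{k=N-m+1}^N\nu_k .$$

## 3 Score Errors in Infinite Dimensions

When $U=0$, the errors displace the chain by exactly

$$B_k=\sum_{l=0}^{k-1}\gamma AT^{k-1-l}\mathcal E_l,\qquad B_k=0\ \text{ for }k\le0 .$$

**Definition 1.** For $1\le m\le N$, the amplification factors are

$$\Gamma_N=\sum_{n=0}^{N-1}\|\gamma AT^n\|,\qquad\Gamma_{N,m}=\min\Big\{\Gamma_N,\ 1+\log\frac Nm\Big\}.$$

**Proposition 1.** *Suppose that $\mathbb E\|\mathcal E_l\|^2\le\epsilon^2$ for $l<N$. Then, for every integer $N'\le N$,*

$$\frac1m\sum_{k=N'-m+1}^{N'}\mathbb E\|B_k\|^2\le\epsilon^2\,\Gamma_{N,m},\qquad\text{and}\qquad\sum_{k\le N}\mathbb E\|B_k\|^2\le\sum_{l<N}\mathbb E\|\mathcal E_l\|^2 .$$

*Moreover, $\Gamma_N\le1+\log(1+N\gamma)$, and $\sup_N\Gamma_N<\infty$ if and only if $\inf_ja_j>0$. If $A=I$, then $\Gamma_N\le1$.*

The proof is in Appendix A.

**Remark 1.** The logarithm counts time scales. An error of norm $\epsilon$ can first displace a slow mode by order $\epsilon$, then a faster mode before the first has relaxed, and so on. After $n$ such stages the displacement has norm of order $\epsilon\sqrt n$.

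## 4 Main Results

### 4.1 Convergence Analysis

**Assumption 1.** $U$ is $C^2$ and bounded below, and $\nabla U$ is $L$-Lipschitz with $L\ge1$.

**Assumption 2.** There is $\kappa\ge1$ with the following property. For every finite $J\subset\mathbb N$ and every $x\in H$, the conditional posterior $\pi_{J,x}(dz)\propto e^{-U(z+x_{J^c})}\mathcal N(0,C_J)(dz)$ on $\operatorname{span}(e_j)_{j\in J}$ satisfies the log-Sobolev inequality

$$\mathrm{KL}(\rho\,\|\,\pi_{J,x})\le\frac\kappa2\int\Big\|C^{1/2}\nabla\log\frac{d\rho}{d\pi_{J,x}}\Big\|^2d\rho .$$

Here the subscripts $J$ and $J^c$ denote restriction to those modes.

**Remark 2.** Assumption 2 allows multimodal posteriors. If $U$ is a convex function plus a bounded function $U_1$, it holds with $\kappa=e^{\sup U_1-\inf U_1}$, by the Bakry–Émery and Holley–Stroock theorems [3]. If $U$ is a convex function plus an $\ell$-Lipschitz function, it holds with $\kappa=e^{\ell^2+4\ell}$, by [9, Theorem 1.4]. The assumption does not involve $A$, and it does not give the dynamics a spectral gap when $\inf_j a_j=0$.

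From now on, $\Theta$ denotes either of the constants

$$\Theta=\exp(2\kappa^2L^2\operatorname{Tr}C)\quad(\text{any }A),\qquad\Theta=K_\alpha(\kappa L)^{2\alpha}\quad(A=C^{\alpha-1}),\tag{2}$$

where $K_\alpha=\prod_{i\ge1}(1+2^{\alpha+1-i})$.

**Theorem 1 (Convergence bound).** *Let Assumptions 1 and 2 hold, and let $\gamma\le1/(20L\sqrt\Theta)$. There is a sequence $\Delta_k\to0$, independent of the score errors and bounded by $2W_2^2(\nu_0,\pi)$, with the following property. If $\mathbb E\|\mathcal E_k\|^2\le\epsilon^2$ for $k<N$, then for all $1\le m\le N$,*

$$W_2^2(\nu_{N,m},\pi)\le\frac1m\sum_{k=N-m+1}^NW_2^2(\nu_k,\pi)\le300\,\Theta\Bigg(\underbrace{\frac1m\sum_{k=N-m+1}^N\Delta_k}_{\text{Initialization}}+\underbrace{\gamma\operatorname{Tr}C}_{\text{Step size}}+\underbrace{\epsilon^2\,\Gamma_{N,m}}_{\text{Score error}}\Bigg).$$

*For $m=N$, the score term can be replaced by $\frac1N\sum_{k<N}\mathbb E\|\mathcal E_k\|^2$.*

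*Proof. (Sketch)* Couple $X_0$ with $Y_0\sim\pi$, and subtract from the chain its linear response $R_k=T^k(X_0-Y_0)+B_k$. What remains is a Langevin chain started at $\pi$, with a drift error $Mg$ satisfying $\|g\|\le L\|R_k\|$. Compared with $A\mathcal E_k$, this error has gained a factor $C$.

We then order the modes from fast to slow and differentiate the relative entropy of each tail marginal. The resulting inequalities form the generator of a Markov chain that either moves to slower modes or resets to the first one. The extra factor $C$ makes the reset probabilities summable, so the expected number of resets is at most $\Theta-1$. This reduces the theorem to Proposition 1. Appendix B contains the complete argument. ∎

**Corollary 1 (Polynomial spectra).** *In Theorem 1, let $\lambda_j\asymp j^{-s}$ with $s>1$, let $A=C^{\alpha-1}$ with $\alpha\ge2$, and use the second constant in (2). Assume that*

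$$\sup_j\ \lambda_j^{-1}\,\mathbb E|X_0^{(j)}|^2<\infty.\tag{3}$$

*Then, with $\beta=\frac{s-1}{s(\alpha-1)}$ and $K$ independent of $N,m,\gamma,\epsilon$,*

$$W_2^2(\nu_{N,m},\pi)\le K\Big((N\gamma)^{-\beta}+\gamma+\epsilon^2\big(1+\log\tfrac Nm\big)\Big).$$

*The exponent $\beta$ cannot be increased.*

Condition (3) holds for $X_0=0$, for $X_0\sim\mathcal N(0,C)$ and, by (5) below, for $X_0\sim\pi$.

**Remark 3.** In [4] the prior is $\mathcal N(0,C_{\mu_0})$. If $C_{\mu_0}=C$, its score is $-x$ at every noise level, and our $\epsilon$ is their $\epsilon_\tau$. If the two covariances commute and are comparable, (1) holds with $C_{\mu_0}$ in place of $C$, with $A=C^\alpha C_{\mu_0}^{-1}$, and with errors multiplied by $C_{\mu_0}C^{-1}$. The mismatch at noise level $\tau$ then adds $O(\tau\|X_k\|)$ to $\mathcal E_k$. For $m=N$ and small $\tau$ this contributes $O(\tau^2)$: use $\mathbb E\|X_k\|^2\le2\mathbb E_\pi\|x\|^2+2W_2^2(\nu_k,\pi)$ and absorb the Wasserstein terms.

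### 4.2 Sharpness of the Bound

We first allow the error to depend on time.

**Theorem 2 (Every preconditioner).** *Let $U$ and $\gamma$ be as in Theorem 1. There is $K<\infty$ such that, for all $N\ge1$ and $\epsilon\in(0,1]$,*

$$\frac{\epsilon\sqrt{\Gamma_N}}{500}-K\ \le\ \sup_{\|\mathcal E_k\|\le\epsilon}W_2(\nu_N,\pi)\ \le\ \epsilon\sqrt{300\,\Theta\,\Gamma_N}+K .$$

*In particular, the worst-case error of the last iterate is bounded in $N$ if and only if $\inf_ja_j>0$.*

The errors used in Theorem 2 know when the chain will be stopped. A network evaluated at a fixed noise level sees only the current, noisy state. The next result shows that this is enough.

**Theorem 3 (A fixed Lipschitz error).** *Let $U$ and $\gamma$ be as in Theorem 1, and let $A=C^{\alpha-1}$ with $\alpha>1$. Assume (3) and $\varrho:=\sup_j\lambda_j/\lambda_{j+1}<\infty$. There are $c,\Lambda_0>0$, depending only on $\alpha$ and $\varrho$, such that the following holds.*

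*For every $\epsilon\in(0,1]$ there exist a $\Lambda_0$-Lipschitz map $\mathcal E:H\to H$ with $\sup_x\|\mathcal E(x)\|\le\epsilon$, and times $N_r\to\infty$, for which the chain with score $S_0+\mathcal E$ satisfies*

$$W_2(\nu_{N_r,m},\pi)\ge W_1(\nu_{N_r,m},\pi)\ge c\,\epsilon\sqrt{\log(N_r/m)}$$

*for all large $r$ and all $1\le m\le N_r/\log N_r$. Moreover,*

$$\mathbb P\big(\|X_{N_r}\|\ge c\,\epsilon\sqrt{\log N_r}\big)\to1 ,$$

*so the family $(\nu_k)$ is not tight.*

*Proof. (Sketch)* A displaced mode that relaxes freely acts as a clock. The error reads this clock to decide when to push a faster mode, which then becomes a finer clock. Noise is amplified by a bounded factor per stage, so a small multiple of $\log N$ stages remain synchronized. We place infinitely many such cascades on disjoint sets of modes, and give slower modes priority so that the total error stays below $\epsilon$. Appendix C contains the complete proofs of Theorems 2 and 3. ∎

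## 5 Examples

**Stylized example.** Take $U=0$, $\lambda_j=j^{-2}$, $\alpha=3$ and $X_0\sim\pi$. The score of Theorem 3 satisfies Assumptions 1–4 of [4], with $\epsilon_\tau$ as small as we wish. Still, $\|X_{N_r}\|\to\infty$ in probability. For the same score, Theorem 1 gives $W_2(\nu_{N,N},\pi)=O(\epsilon+\sqrt\gamma)$ for every $N$. This does not contradict the time-averaged bound of [4]. It shows that those assumptions cannot yield a time-uniform Wasserstein guarantee for the last iterate.

**Nonlinear PDE-based example.** Let $D\subset\mathbb R^d$ be a smooth bounded domain and let $H=H^t(D)$ with $t>d/2$. Fix $\sigma\in C_b^3(\mathbb R)$ with $\inf\sigma>0$, and let $u_x\in H_0^1(D)$ solve

$$-\nabla\cdot\big((\sigma\circ x)\nabla u_x\big)=f,\qquad f\in H^{-1}(D).$$

We observe finitely many bounded linear functionals of $u_x$ with Gaussian noise. Since $H$ embeds in $L^\infty(D)$, the Lax–Milgram estimate bounds $x\mapsto u_x$ and its first two derivatives uniformly. Hence $\Phi\in C_b^2(H)$, and Assumptions 1 and 2 hold for any $\Psi\in C_b^2(H)$. Here the data may depend on infinitely many modes, a case excluded in [4].

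## 6 Discussion and Conclusion

For $\alpha>1$, the worst-case effect of an $H$-accurate score on $\infty$-PMC-RED is of order $\epsilon\sqrt{1+\log(N/m)}$. Returning an iterate from the second half of the run, chosen uniformly at random, removes the logarithm at no cost. Choosing $\alpha=1$ removes it as well.

The results have limitations. Assumption 2 is a mixing hypothesis that the Fisher information bound of [4] does not need, and $\kappa$ can be exponentially large for informative data. The preconditioner is diagonal in the eigenbasis of $C$. The score error is measured along the chain, so a uniform bound suffices but a small training loss alone does not. Finally, the error in Theorem 3 is a worst-case construction. We do not claim that training produces it, and we leave open whether it can be taken of gradient form.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

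[2] J.-B. Baillon. Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. *C. R. Acad. Sci. Paris*, 1980.

[3] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] L. Baldassari, A. Siahkoohi, J. Garnier, K. Sølna, M. V. de Hoop. Taming score-based diffusion priors for infinite-dimensional nonlinear inverse problems. arXiv:2405.15676, 2024.

[5] L. Baldassari, J. Garnier, K. Sølna, M. V. de Hoop. Preconditioned Langevin dynamics with score-based generative models for infinite-dimensional linear Bayesian inverse problems. arXiv:2505.18276, 2025.

[6] L. Baldassari, J. Garnier, K. Sølna, M. V. de Hoop. Dimension-free multimodal sampling via preconditioned annealed Langevin dynamics. arXiv:2602.01449, 2026.

[7] L. Baldassari, J. Garnier, K. Sølna, M. V. de Hoop. Dimension-uniform discretization analysis of preconditioned annealed Langevin dynamics for multimodal Gaussian mixtures. arXiv:2605.16473, 2026.

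[8] V. I. Bogachev, N. V. Krylov, M. Röckner, S. V. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.

[9] G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.

[10] D. Y. Cao, A. Y. Chen, K. Sridharan, Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.

[11] L. de Simon. Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine. *Rend. Sem. Mat. Univ. Padova*, 1964.

[12] N. Grunewald, F. Otto, C. Villani, M. G. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.

[13] N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[14] N. J. Kalton, P. Portal. Remarks on $\ell_1$ and $\ell_\infty$-maximal regularity for power-bounded operators. *J. Aust. Math. Soc.*, 2008.

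[15] D. Lacker, L. C. Yeung, F. Zhou. Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. Preprint, 2024.

[16] D. Lacker, F. Zhou. A hierarchical entropy method for the delocalization of bias in high-dimensional Langevin Monte Carlo. arXiv:2509.08619, 2025.

[17] F. Legoll, T. Lelièvre. Effective dynamics using conditional expectations. *Nonlinearity*, 2010.

[18] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[19] J. Pidstrigach, Y. Marzouk, S. Reich, S. Wang. Infinite-dimensional diffusion models. *J. Mach. Learn. Res.*, 2024.

[20] A. M. Stuart. Inverse problems: a Bayesian perspective. *Acta Numerica*, 2010.

[21] Y. Sun, Z. Wu, Y. Chen, B. T. Feng, K. L. Bouman. Provable probabilistic imaging using score-based generative priors. *IEEE Trans. Comput. Imaging*, 2024.

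[22] Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324, 2025.

[23] R. Zimmer. Explicit contraction rates for a class of degenerate and infinite-dimensional diffusions. *Stoch. PDE: Anal. Comp.*, 2017.

## A Proof of Proposition 1

For each $j$, the weights $\gamma a_j(1-\gamma a_j)^n$, $n\ge0$, decrease and sum to one. Jensen's inequality in each coordinate gives

$$\mathbb E\|B_k\|^2\le\sum_{l<k}\sum_j\gamma a_j(1-\gamma a_j)^{k-1-l}\,\mathbb E|\mathcal E_l^{(j)}|^2 .\tag{4}$$

Summing over $k$ proves the second inequality. Bounding each weight by its supremum over $j$ gives $\mathbb E\|B_k\|^2\le\epsilon^2\Gamma_N$ for $k\le N$.

Now average (4) over $N'-m<k\le N'$, and put $n=N'-l$. The coefficient of $\mathbb E|\mathcal E_l^{(j)}|^2$ is at most $1/m$. If $n>m$, it is the mean of the last $m$ among the first $n$ weights, so it is at most $1/n$. The average is therefore at most

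$$\epsilon^2\sum_{n=1}^N\frac1{\max(m,n)}\le\epsilon^2\Big(1+\log\frac Nm\Big).$$

For $0<a\le1$ we have $ae^{-at}\le1/(1+t)$, which gives $\Gamma_N\le\gamma+\log(1+N\gamma)$. If $\inf_j a_j>0$, then $\Gamma_N\le1/\inf_j a_j$. Otherwise $\sum_{n\ge n_0}\|\gamma AT^n\|\ge\|T^{n_0}\|=1$ for every $n_0$, so the series diverges. ∎

## B Proof of the Convergence Theorem

### B.1 Blocks of Modes

Partition $\mathbb N$ into finite, possibly empty, blocks $J_1,J_2,\dots$. Choose $\underline a_i,\bar m_i\in(0,1]$ such that $a_j\ge\underline a_i$ on $J_i$ and $a_j\lambda_j\le\bar m_i$ on $\bigcup_{l\ge i}J_l$. Set

$$c_i=\underline a_i/\kappa,\qquad\theta_i=2\kappa^2L^2\,\bar m_i/\underline a_i .$$

The two constants in (2) correspond to two choices.

- For general $A$, take singletons $J_i=\{j\}$ in nonincreasing order of $a_j\lambda_j$, with $\underline a_i=a_j$ and $\bar m_i=a_j\lambda_j$. Then $\theta_i=2\kappa^2L^2\lambda_j$.
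- For $A=C^{\alpha-1}$, put $\ell=1/(2\kappa^2L^2)$. Take $J_1=\{j:\lambda_j>\ell\}$ and $J_i=\{j:2^{1-i}\ell<\lambda_j\le2^{2-i}\ell\}$ for $i\ge2$. Let $\underline a_i=(2^{1-i}\ell)^{\alpha-1}$ for all $i$, let $\bar m_1=1$, and let $\bar m_i=(2^{2-i}\ell)^\alpha$ for $i\ge2$. Then $\theta_1=\ell^{-\alpha}$ and $\theta_i=2^{\alpha+1-i}$ for $i\ge2$.

In both cases $\prod_i(1+\theta_i)\le\Theta$.

Let $(\iota_t)$ be the Markov chain on $\mathbb N$, started at $1$, that moves from $i$ to $i+1$ at rate $c_i$ and *resets* to $1$ at rate $c_i\theta_i$. Resets from state $1$ are counted. Let $w(t)=\mathbb E[c_{\iota_t}\theta_{\iota_t}]$ be the intensity of resets. From state $1$, the probability of never resetting is $\prod_i(1+\theta_i)^{-1}$. The number of resets is thus geometric, and

$$\int_0^\infty w(t)\,dt=\prod_i(1+\theta_i)-1\le\Theta-1 .$$

### B.2 Useful Results

**Functional inequalities.** The inequality in Assumption 2 passes to coordinate marginals. Since $\|C\|\le1$, it implies $W_2^2(\rho,\pi_{J,x})\le2\kappa\,\mathrm{KL}(\rho\|\pi_{J,x})$ and $\operatorname{Var}_{\pi_{J,x}}f\le\kappa\int\|\nabla f\|^2d\pi_{J,x}$ [18].

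**Moments.** Let $F(x)=x+C\nabla U(x)$, which is $2L$-Lipschitz. Gaussian integration by parts gives $\mathbb E_\pi|F^{(j)}|^2=\lambda_j\mathbb E_\pi\partial_jF^{(j)}\le2L\lambda_j$. Therefore

$$\mathbb E_\pi\|F\|^2\le2L\operatorname{Tr}C,\qquad\mathbb E_\pi|x^{(j)}|^2=O(\lambda_j).\tag{5}$$

**Entropy dissipation.** Let $\mu=e^{-V}dz$ be a probability measure on $\mathbb R^n$ with finite second moment and $\nabla V$ Lipschitz. Let $M$ be positive definite, and let

$$dZ_t=-M(\nabla V(Z_t)+u_t)\,dt+\sqrt{2M}\,dW_t,\qquad Z_0\sim\mu,$$

where $u$ is progressively measurable and $\mathbb E\|u_t\|^2$ is locally integrable. If $\rho_t$ is the law of $Z_t$, then $\mathrm{KL}(\rho_t\|\mu)$ is locally absolutely continuous and, for almost every $t$,

$$\frac d{dt}\mathrm{KL}(\rho_t\|\mu)\le-\frac12\int\Big\|M^{1/2}\nabla\log\frac{d\rho_t}{d\mu}\Big\|^2d\rho_t+\frac{\|M\|}2\,\mathbb E\big\|\mathbb E[u_t\mid Z_t]\big\|^2 .\tag{6}$$

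This classical estimate is justified as follows. The law $\rho_t$ solves a Fokker–Planck equation with square-integrable drift and finite initial entropy, so its Fisher information is locally integrable in time [8, Theorem 7.4.1]. It therefore solves the continuity equation with the square-integrable velocity $-M(\nabla\log\frac{d\rho_t}{d\mu}+\mathbb E[u_t\mid Z_t=\cdot\,])$. The chain rule for semiconvex functionals [1, Sections 10.1.2 and 10.4] and Young's inequality give (6).

### B.3 Lemmas

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $g$ be progressively measurable with $\mathbb E\|g_t\|^2$ locally integrable, and let*

$$dY_t=-\big(AY_t+M\nabla U(Y_t)+Mg_t\big)dt+\sqrt{2M}\,dW_t,\qquad Y_0\sim\pi .$$

*Then*

$$W_2^2(\operatorname{Law}Y_t,\pi)\le\frac1{L^2}\int_0^tw(t-s)\,\mathbb E\|g_s\|^2ds .$$

*Proof.*

**Step 1: Reducing to finite dimensions.** Let $P$ project onto the first $d$ blocks, and let $\pi_d\propto e^{-U}\mathcal N(0,PC)$ on $PH$. Since $U$ is continuous and bounded below, dominated convergence gives $W_2(\pi_d,\pi)\to0$. Using independent randomization, choose $Y_0^d\sim\pi_d$ with $\|Y_0^d-Y_0\|_2\to0$.

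Let $Y^d$ solve the equation projected by $P$, with the same $g$ and $W$. Gronwall's lemma gives $\|Y_t^d-Y_t\|_2\to0$. The conditional measures of $\pi_d$ are among those of Assumption 2. It is thus enough to treat $Y^d$ and $\pi_d$, and we drop the index $d$ from both.

**Step 2: Differentiating the tail entropies.** Let $\rho_t$ be the law of $Y_t$. A superscript $\ge i$ denotes the component, or the marginal, on blocks $i,\dots,d$. Define

$$h_i(t)=\mathrm{KL}(\rho_t^{\ge i}\|\pi^{\ge i}),\qquad h_{d+1}=0 .$$

Write $\pi^{\ge i}=e^{-V}dz$. Then $\nabla V(z)=C^{-1}z+\mathbb E_\pi[\nabla_{\ge i}U\mid z]$ and

$$\nabla^2V(z)=C^{-1}+\mathbb E_\pi[\nabla^2_{\ge i}U\mid z]-\operatorname{Cov}_\pi(\nabla_{\ge i}U\mid z).$$

The covariance has norm at most $\kappa L^2$ by the Poincaré inequality, so $\nabla V$ is Lipschitz. Hence (6) applies to $Z_t=Y_t^{\ge i}$, with

$$u_t=g_t^{\ge i}+\nabla_{\ge i}U(Y_t)-\mathbb E_\pi[\nabla_{\ge i}U\mid Z_t].$$

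**Step 3: Estimating the two terms of (6).** Under $\pi$, the law of block $i$ given the later blocks is a marginal of a measure in Assumption 2. Keep only the derivatives in block $i$, apply the log-Sobolev inequality conditionally, and use the chain rule for entropy. This gives

$$\int\Big\|M^{1/2}\nabla\log\frac{d\rho_t^{\ge i}}{d\pi^{\ge i}}\Big\|^2d\rho_t^{\ge i}\ge2c_i(h_i-h_{i+1}).$$

For the second term, the transport inequality on blocks $1,\dots,i-1$ gives

$$\big\|\mathbb E_{\rho_t}[\nabla_{\ge i}U\mid z]-\mathbb E_\pi[\nabla_{\ge i}U\mid z]\big\|^2\le2\kappa L^2\,\mathrm{KL}\big(\rho_t(\cdot\mid z)\,\|\,\pi(\cdot\mid z)\big).$$

The average of this conditional entropy over $z\sim\rho_t^{\ge i}$ is $h_1-h_i$. Thus

$$\mathbb E\big\|\mathbb E[u_t\mid Z_t]\big\|^2\le2\,\mathbb E\|g_t\|^2+4\kappa L^2(h_1-h_i).$$

On the blocks $\ge i$ we have $\|M\|\le\bar m_i$. With $G(t)=\mathbb E\|g_t\|^2/(2\kappa L^2)$, we obtain

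$$h_i'\le c_i(h_{i+1}-h_i)+c_i\theta_i(h_1-h_i)+c_i\theta_iG,\qquad h_i(0)=0 .\tag{7}$$

This is trivially true if blocks $i,\dots,d$ are all empty.

**Step 4: Solving the system.** The linear part of (7) is the generator of $(\iota_t)$ killed on reaching $d+1$. Its exponential has nonnegative entries. Duhamel's formula therefore applies to the inequality, and dropping the killing gives

$$h_1(t)\le\int_0^tw(t-s)G(s)\,ds .$$

We conclude with $W_2^2(\rho_t,\pi)\le2\kappa h_1(t)$. ∎

Below, $*$ denotes convolution of sequences indexed by $k\ge0$. Couple $Y_0\sim\pi$ optimally with $X_0$, independently of $W$, and set

$$R_k=T^k(X_0-Y_0)+B_k,\qquad r_k=\mathbb E\|R_k\|^2 .$$

**Lemma 2.** *Let $U$ and $\gamma$ be as in Theorem 1. There are weights $\omega_n\ge0$ with $\sum_n\omega_n\le1$, independent of $X_0$ and of the errors, such that*

$$W_2^2\big(\operatorname{Law}(X_k-R_k),\pi\big)\le50\,\Theta\,\big((\omega*r)_k+3\gamma\operatorname{Tr}C\big).$$

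*Proof.*

**Step 1: Constructing a comparison process.** For $t\in[k\gamma,(k+1)\gamma]$, let

$$dY_t=-\big(AY_t+M\nabla U(X_k)\big)dt+\sqrt{2M}\,dW_t .$$

This is the process of Lemma 1 with $g_t=\nabla U(X_k)-\nabla U(Y_t)$. By (1), the difference $D_k=X_k-R_k-Y_{k\gamma}$ satisfies

$$D_0=0,\qquad D_{k+1}=TD_k+A\int_{k\gamma}^{(k+1)\gamma}(Y_t-Y_{k\gamma})\,dt .$$

Define

$$y_k=W_2^2(\operatorname{Law}Y_{k\gamma},\pi),\qquad d_k=\mathbb E\|D_k\|^2,\qquad v_k=2\gamma\operatorname{Tr}C+\gamma^2\,\mathbb E\|Y_{k\gamma}+C\nabla U(X_k)\|^2 .$$

**Step 2: Deriving three inequalities.** The explicit solution

$$Y_t-Y_{k\gamma}=-(I-e^{-(t-k\gamma)A})\big(Y_{k\gamma}+C\nabla U(X_k)\big)+\int_{k\gamma}^te^{-(t-s)A}\sqrt{2M}\,dW_s$$

shows that $\mathbb E\|A^{-1/2}(Y_t-Y_{k\gamma})\|^2\le v_k$. Applying (4) to $D$ then gives

$$d\le p*v,\qquad p_0=0,\quad p_n=\gamma\|A^2T^{n-1}\|\le\gamma\min\{1,((n-1)\gamma)^{-2}\}.\tag{8}$$

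In particular, $\sum_np_n\le3$.

Next, $X_k-Y_t=R_k+D_k-(Y_t-Y_{k\gamma})$, so $\mathbb E\|g_t\|^2\le3L^2(r_k+d_k+v_k)$. Put $\bar w_0=0$ and $\bar w_n=\int_{(n-1)\gamma}^{n\gamma}w$. Lemma 1 yields

$$y\le3\,\bar w*(r+d+v).\tag{9}$$

Finally, by (5) and the Lipschitz bounds,

$$\|Y_{k\gamma}+C\nabla U(X_k)\|_2\le\sqrt{2L\operatorname{Tr}C}+2L\sqrt{y_k}+L\sqrt{r_k}+L\sqrt{d_k}.$$

Since $8\gamma L\le1$, it follows that

$$v\le3\gamma\operatorname{Tr}C+\eta\,(y+d+r),\qquad\eta=16\gamma^2L^2\le\frac1{25\,\Theta}.\tag{10}$$

**Step 3: Closing the estimate.** Let $q=3\bar w+3\bar w*p+p$, so that $q_0=0$ and $\sum_nq_n\le12\Theta$. By (8)–(10),

$$y+d\le q*(r+v)\le q*\big((1+\eta)r+3\gamma\operatorname{Tr}C\big)+\eta\,q*(y+d).$$

Define $\omega=(24\Theta)^{-1}\sum_{n\ge1}\eta^{n-1}q^{*n}$. Its mass is at most one, because $\eta\sum_nq_n\le1/2$. Iterating the last inequality gives $y+d\le25\Theta(\omega*r+3\gamma\operatorname{Tr}C)$. The squared distance in the statement is at most $2(y_k+d_k)$. ∎

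### B.4 Proof of Theorem 1

Let $\delta_k=\mathbb E\|T^k(X_0-Y_0)\|^2$ and $\Delta=\delta+\omega*\delta$. Then $\Delta_k\le2W_2^2(\nu_0,\pi)$, and $\Delta_k\to0$ by dominated convergence. Lemma 2 and the triangle inequality give

$$W_2^2(\nu_k,\pi)\le2r_k+100\,\Theta\,(\omega*r)_k+300\,\Theta\,\gamma\operatorname{Tr}C .$$

Insert $r_k\le2\delta_k+2\,\mathbb E\|B_k\|^2$ and average over $N-m<k\le N$. The convolution produces a weighted sum of windows ending at times $N'\le N$, with total weight at most one. Proposition 1 bounds the contribution of $B$ to each window. This proves the main estimate, and the second inequality of Proposition 1 proves the variant for $m=N$. The first inequality of the theorem is the convexity of $W_2^2$. ∎

### B.5 Proof of Corollary 1

By (3), (5) and comparison with an integral,

$$\delta_k\le K\sum_j\lambda_je^{-2k\gamma\lambda_j^{\alpha-1}}\le K'(1+k\gamma)^{-\beta}.$$

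We claim that $\sum_n\omega_n(n\gamma)^\beta$ is bounded uniformly in $\gamma$. Since $\beta<1$, the function $t^\beta$ is subadditive. Finiteness of the $\beta$-moment is therefore preserved by convolution, and by summing the convolution powers of a measure of mass less than one.

The measure $w(t)\,dt$ is the sum of the convolution powers of the defective law of the first reset time. The first reset occurs from state $i$ with probability at most $\theta_i$, after holding times with means at most $1/c_1,\dots,1/c_i$. Its $\beta$-moment is thus at most

$$\sum_i\theta_i\sum_{l\le i}c_l^{-\beta}\le K\sum_i2^{-i}\,2^{i(\alpha-1)\beta}<\infty .$$

By (8), the $\beta$-moment of $p$ is also uniformly bounded. The claim now follows from the definition of $\omega$.

Since $(1+k\gamma)^\beta\le(1+(k-n)\gamma)^\beta(1+(n\gamma)^\beta)$ for $n\le k$, we get $\Delta_k\le K(1+k\gamma)^{-\beta}$. The average of this bound over any window ending at $N$ is $O((N\gamma)^{-\beta})$, which proves the estimate.

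For optimality, take $U=0$, $X_0=0$ and $\mathcal E_k=0$. Then $\mathbb E|X_k^{(j)}|^2\le2N\gamma\lambda_j^\alpha$ for $k\le N$. Comparing second moments coordinate by coordinate gives, for $N\gamma\ge1$,

$$W_2^2(\nu_{N,m},\pi)\ge\frac14\sum_{j:\ 8N\gamma\lambda_j^{\alpha-1}\le1}\lambda_j\ge c\,(N\gamma)^{-\beta}.\qquad∎$$

## C Proofs of the Lower Bounds

### C.1 Lemmas

Let $P_{>J}$ project onto the modes $j>J$. Define the relaxation rate per step $b(j)=-\log(1-\gamma a_j)$, so that $\gamma a_j\le b(j)\le2\gamma a_j\le1/10$. Let $\phi(u)=(1-|u-2|)_+$, which is nonzero exactly on $(1,3)$.

**Lemma 3.** *Let $0<b\le1/10$ and $Nb\ge3$. Define $z(0)=0$ and*

$$z(k+1)=e^{-b}z(k)+(1-e^{-b})\,\phi(b(N-k)).$$

*Then $z(N)\ge1/100$. With $t=N-k\ge0$, we have $z(k)=0$ if $bt\ge3$, and $z(k)=z(N)e^{bt}$ if $bt\le1$.*

*Proof.* The last two claims follow from the support of $\phi$. For the first, write $z(N)=(1-e^{-b})\sum_{t=1}^Ne^{-b(t-1)}\phi(bt)$. At least $1/(2b)$ integers $t$ satisfy $bt\in[3/2,5/2]$, and each contributes at least $be^{-5/2}/4$. Finally, $e^{-5/2}/8>1/100$. ∎

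**Lemma 4.** *Let $V_k=X_k-B_k$. There is $K_0$ such that, for all errors with $\|\mathcal E_l\|\le\epsilon\le1$, all $k\le N$ and all $j$,*

$$\|V_k^{(j)}\|_2\le\|X_0^{(j)}\|_2+\sqrt{2\lambda_j}+K_0\lambda_j\big(1+\epsilon\sqrt{\Gamma_N}\big).$$

*Proof.* Solve (1) in coordinate $j$. The initial value is contracted, and the noise has variance at most $2\lambda_j$. The potential contributes $\lambda_j$ times a combination of the values $-\partial_jU(X_l)$, with nonnegative weights of total mass at most one. By Assumption 1 and Theorem 1 with $m=1$, we have $\|\nabla U(X_l)\|_2\le K_0(1+\epsilon\sqrt{\Gamma_N})$. ∎

### C.2 Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, fix $J$ with $K_0(\sum_{j>J}\lambda_j^2)^{1/2}\le10^{-3}$. Among the indices $j>J$ with $b(j)\ge3/N$, choose a maximal set $\mathcal J$ whose rates differ pairwise by a factor of at least $3$. This set is finite. By maximality,

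$$\|\gamma AT^n\|\le\sum_{j\le J}\gamma a_j(1-\gamma a_j)^n+\frac3N+\sum_{j\in\mathcal J}3b(j)e^{-b(j)n/3}.$$

Summing over $n<N$ gives $\Gamma_N\le J+3+10|\mathcal J|$.

Take $\mathcal E_k=\epsilon\sum_{j\in\mathcal J}\phi(b(j)(N-k))\,e_j$. At most one term is nonzero, so $\|\mathcal E_k\|\le\epsilon$. Lemma 3 gives $\|P_{>J}B_N\|\ge\epsilon\sqrt{|\mathcal J|}/100$, and Lemma 4 gives $\|P_{>J}V_N\|_2\le K_1+10^{-3}\epsilon\sqrt{\Gamma_N}$. Hence

$$W_2(\nu_N,\pi)\ge\|X_N\|_2-(\mathbb E_\pi\|x\|^2)^{1/2}\ge\Big(\frac1{100\sqrt{10}}-\frac1{1000}\Big)\epsilon\sqrt{\Gamma_N}-K .$$

The coefficient exceeds $1/500$. The last assertion follows from Proposition 1. ∎

### C.3 Proof of Theorem 3

Fix the constants

$$Q=12\varrho^{\alpha-1},\qquad\Lambda=800\,Q,\qquad\sigma=\frac1{5(\alpha-1)},\qquad c_*=\min\Big\{\frac1{2\log Q},\ \frac\sigma{2\log(3\Lambda)}\Big\}.$$

**Step 1: Selecting the modes.** For a large index $j_0$, put $b_0=b(j_0)$, $N=\lfloor1/b_0\rfloor$ and $n=\lfloor c_*\log N\rfloor$. For $1\le i\le n$, let $j_i$ be the largest index with $b(j_i)\ge6b_{i-1}$, and put $b_i=b(j_i)$. Since $b(j)/b(j+1)\le2\varrho^{\alpha-1}$,

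$$6\le b_i/b_{i-1}\le Q,\qquad b_i\le Q^i/N\le N^{-1/2},\qquad Nb_1\ge3 .$$

In particular, these indices exist for large $j_0$, and $j_n\to\infty$ as $j_0\to\infty$. We call $j_0>j_1>\dots>j_n$ a *cascade*.

We have $\lambda_{j_i}\le(\gamma\sqrt N)^{-1/(\alpha-1)}$. By (3), Lemma 4 and $\Gamma_N=O(\log N)$, for large $j_0$,

$$\|V_k^{(j_i)}\|_2\le N^{-\sigma}\qquad(0\le i\le n,\ k\le N).\tag{11}$$

Also, $\|P_{>J}B_k\|\le\epsilon N\gamma a_J$ for $k\le N$. Together with Lemma 4, this provides $J\ge j_0$ such that

$$\|P_{>J}X_k\|_2\le N^{-\sigma}\qquad(k\le N).\tag{12}$$

Both bounds hold for *every* error sequence bounded by $\epsilon$.

Now choose cascades $r=1,2,\dots$ successively, with parameters $N_r$ and $J_r$. We require (11), (12) and $r\le\frac{c_*}2\log\log N_r$. We also require that all indices of cascade $r+1$ exceed $J_r$. Below we drop $r$ from the notation when a single cascade is considered.

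**Step 2: Defining a reference trajectory.** In cascade $r$, set $\epsilon_i=\frac\epsilon2\min\{1,2^{i-r}\}$ and

$$u_0(k)=\epsilon_0,\qquad u_i(k)=\epsilon_i\,\phi(b_i(N-k))\quad(1\le i\le n).$$

The pulses $u_1,\dots,u_n$ have disjoint supports. Let $z_i(0)=0$ and

$$z_i(k+1)=e^{-b_i}z_i(k)+(1-e^{-b_i})u_i(k),\qquad z(k)=\sum_{i=0}^nz_i(k)e_{j_i}.$$

Put $\zeta_0=\epsilon_0e^{-b_0N}$, and $\zeta_i=z_i(N)$ for $i\ge1$. By Lemma 3 and $b_0N\le1$, we have $\zeta_i\ge\epsilon_i/100$ for all $i$. Define the clocks

$$\mathsf t_0(x)=\frac1{b_0}\log\frac{\max\{\epsilon_0-x^{(j_0)},\zeta_0\}}{\zeta_0},\qquad\mathsf t_i(x)=\frac1{b_i}\log\frac{\max\{x^{(j_i)},\zeta_i\}}{\zeta_i}\quad(i\ge1).$$

Each function $b_i\mathsf t_i$ is $100/\epsilon_i$-Lipschitz.

Write $t=N-k$ for $0\le k\le N$. Since $z_0(k)=\epsilon_0(1-e^{-b_0k})$, we always have $\mathsf t_0(z(k))=t$. For $i\ge1$, Lemma 3 gives $\mathsf t_i(z(k))=t$ if $b_it\le1$, and $\mathsf t_i(z(k))=0$ if $b_it\ge3$.

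**Step 3: Reading the pulses from the state.** Let $\chi(u)=\min\{1,(2-2u)_+\}$. For $1\le i\le n$, define

$$f_{j_i}(x)=\epsilon_i\min\big\{\phi(b_i\mathsf t_{i-1}(x)),\ \chi(b_{i-1}\mathsf t_{i-2}(x))\big\},$$

omitting the second entry when $i=1$. We claim that

$$f_{j_i}(z(k))=u_i(k)\qquad(0\le k\le N).\tag{13}$$

This is immediate for $i=1$. For $i\ge2$ there are three cases.

- If $b_{i-1}t\le1$, both clocks read $t$. Whenever $\phi(b_it)\ne0$ we have $b_{i-1}t<1/2$, so the second entry equals $1$.
- If $1<b_{i-1}t<3$, then $b_{i-2}t<1$, so clock $i-2$ reads $t$ and the second entry vanishes. Also $u_i(k)=0$, because $b_it>6$.
- If $b_{i-1}t\ge3$, clock $i-1$ reads $0$, so the first entry vanishes. Again $u_i(k)=0$.

Taking $k=0$ in (13) gives $f_{j_i}(0)=0$. Consecutive amplitudes $\epsilon_i$ differ by a factor of at most $2$, so

$$|f_{j_i}(x)-f_{j_i}(x')|\le\Lambda\max_{l\in\{i-1,i-2\},\ l\ge0}|x^{(j_l)}-x'^{(j_l)}| .\tag{14}$$

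Make this definition in every cascade, and set $f_j=0$ for all other $j$. Then $0\le f_j\le\epsilon/2$, and $f=(f_j)$ is a $\sqrt2\Lambda$-Lipschitz map from $H$ to $\ell^2$.

**Step 4: Enforcing the error bound.** For a nonnegative sequence $f\in\ell^2$, let

$$\Pi(f)_j=\Big(f_j-\sup_{l>j}f_l\Big)_+=\sup_{l\ge j}f_l-\sup_{l>j}f_l .$$

The sum telescopes, so $\|\Pi(f)\|_{\ell^2}\le\|\Pi(f)\|_{\ell^1}\le\sup_jf_j$.

The map $\Pi$ is $2$-Lipschitz in $\ell^2$. Indeed, on $\mathbb R_+^d$ it is continuous and piecewise linear. On each piece, its nonzero entries are consecutive differences along a fixed subsequence of $(f_1,\dots,f_d,0)$, and this linear map has norm at most $2$. Truncation and Fatou's lemma extend the bound to $\ell^2$.

Writing $j_0(r)$ for the index $j_0$ of cascade $r$, define

$$\mathcal E(x)=\sum_{r\ge1}\epsilon\,2^{-r-1}e_{j_0(r)}+\sum_j\Pi(f(x))_j\,e_j .$$

Then $\|\mathcal E(x)\|\le\epsilon$ for all $x$, and $\mathcal E$ is $\Lambda_0$-Lipschitz with $\Lambda_0=3\Lambda$.

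**Step 5: Tracking the reference trajectory.** Run (1) with $\mathcal E_k=\mathcal E(X_k)$ and fix a cascade. On its slowest mode, $\mathcal E^{(j_0)}=u_0$ identically.

For $i\ge1$, the coordinate $\mathcal E^{(j_i)}$ involves only $f_{j_1},\dots,f_{j_i}$ and the functions of later cascades. By (14) and $f(0)=0$, the latter are at most $\Lambda\|P_{>J}x\|$. Since the pulses have disjoint supports, $u_i=(u_i-\max_{1\le l<i}u_l)_+$, with an empty maximum equal to zero. Therefore (13) and (14) give

$$|\mathcal E^{(j_i)}(X_k)-u_i(k)|\le2\Lambda\sum_{l=0}^{i-1}|X_k^{(j_l)}-z_l(k)|+\Lambda\|P_{>J}X_k\| .$$

On the other hand,

$$X_k^{(j_i)}-z_i(k)=V_k^{(j_i)}+\sum_{l<k}(1-e^{-b_i})e^{-b_i(k-1-l)}\big(\mathcal E^{(j_i)}(X_l)-u_i(l)\big).$$

Let $\xi_i=\max_{k\le N}\|X_k^{(j_i)}-z_i(k)\|_2$. By (11) and (12),

$$\xi_0\le N^{-\sigma},\qquad\xi_i\le2\Lambda\Big(N^{-\sigma}+\sum_{l<i}\xi_l\Big).$$

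The quantity in parentheses grows by a factor of at most $3\Lambda$ at each stage. Hence

$$\sum_{i=0}^n\xi_i\le2(3\Lambda)^nN^{-\sigma}\le2N^{-\sigma/2}.\tag{15}$$

**Step 6: Counting the displaced modes.** Let $1\le m\le N/\log N$ and $N-m<k\le N$. Every integer $i$ with $r\le i\le c_*\log(N/m)$ satisfies $i\le n$, $\epsilon_i=\epsilon/2$ and $b_i\le(N/m)^{1/2}/N\le1/m$. For these $i$, Lemma 3 gives $z_i(k)\ge\epsilon/200$.

Since $r\le\frac{c_*}2\log\log N\le\frac{c_*}2\log(N/m)$, there are at least $\frac{c_*}2\log(N/m)$ such integers. Thus

$$\|z(k)\|\ge2c\,\epsilon\sqrt{\log(N/m)},\qquad c=\frac{\sqrt{c_*/2}}{400}.$$

Testing against the $1$-Lipschitz function $\|x\|$ and using (15), we find

$$W_1(\nu_{N,m},\pi)\ge2c\,\epsilon\sqrt{\log(N/m)}-2N^{-\sigma/2}-\mathbb E_\pi\|x\| .$$

As $\log(N_r/m)\ge\log\log N_r\to\infty$, the first claim follows for large $r$. The second follows from (15) and Markov's inequality, with $m=1$. ∎
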